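# Incentivized Federated Learning and Unlearning with Endogenous Revocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Sun, Wei, and Berry derived the optimal contract for federated learning and unlearning when users revoke their data at fixed historical rates. A strategic user, however, revokes when his reward fails to cover his realized costs, so these rates depend on the contract. We remove the fixed-rate assumption. Users choose a contract item and a revocation rule together, and their choices determine the number of unlearning rounds. For arbitrary finite loss distributions, we compute a deterministic contract that is exactly individually rational, $\epsilon$-incentive compatible, and costs at most $1+\epsilon$ times the optimum. The running time is linear in the number of types. Its only superpolynomial factor is $2^{O(\sqrt{\omega(1+\omega)/\epsilon})}$, where $\omega$ measures how much a user can change his expected cost by revoking. The fixed-rate model has $\omega=0$. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant. The incentive slack is also necessary: with exact incentive compatibility, the problem is APX-hard under every positive bound on $\omega$. Finally, a fixed-rate contract can cost arbitrarily more than the optimum, even when its rates come true.

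## 1 Introduction

### 1.1 Background and Motivations

The right to be forgotten lets a participant in federated learning withdraw after training. The remaining users must then do extra work to unlearn his data. A server that pays for data should therefore anticipate departures when it writes its contract.

Ding, Sun, Wei, and Berry [1] modeled this interaction as a four-stage game. Their main result, Theorem 1 of [1], computes the optimal contract for users with private training and privacy costs. It assumes that each type $j$ revokes with a historical probability $p_j$, whichever item he holds. Each type then has a single cost index, and only types with adjacent indices need to be compared.

Once revocation responds to the contract, three difficulties appear. First, a user can take another type's item and also change when he revokes, so the types no longer have an ordering. Second, the server must choose which revocation behavior to induce in every type, and there are exponentially many combinations. Third, departures lengthen unlearning, which changes every user's cost and hence the departures themselves.

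**Question 1.** *Can the server still design a contract in time linear in the number of types when the contract determines who revokes and how long unlearning takes?*

We also want to know whether the extra effort is unavoidable and whether it is worthwhile.

**Question 2.** *What is the computational price of strategic revocation, and how much can the server lose by treating the rates as fixed?*

### 1.2 Contributions

- *Contract design without historical rates.* We formulate a problem that contains the contract problem of [1] as a special case, and we give an approximation scheme for it (Theorem 1). It needs no single-crossing condition, no regularity of the loss distributions, and no bounds on data sizes or rewards.
- *A local structure replacing the one-dimensional index.* All deviations of a type are controlled by a short arc of one convex function. Consequently, a dynamic program only has to remember four consecutive pieces of the reward schedule.
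- *Matching lower bounds.* Under the Exponential Time Hypothesis (ETH), our exponent has the optimal dependence on both $\omega$ and $\epsilon$. Unless P = NP, there is no polynomial-time approximation scheme with exact incentive compatibility (Theorem 2).
- *Comparison with fixed-rate contracts.* The ratio between the cost of a correctly calibrated fixed-rate contract and the optimal cost is unbounded (Proposition 3).

### 1.3 Related Work

The closest work is [1], whose cost model and contract format we use. Later studies examined revocation games [2], incentives for users to assist in unlearning [3], and prices for retaining data [4]. These start from a trained model. To our knowledge, the contract problem of [1] has not been solved with endogenous revocation.

In economics, contracting with an agent who later learns more about his costs is called sequential screening [5]. Withdrawal rights were studied in [6], [7], and deterministic refund mechanisms for a single item in [8]. Optimal deterministic two-period auctions are NP-hard to compute [9]. Our setting combines variable quantities, unordered types, and an externality among those who withdraw.

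A revocation rule also resembles a hidden action. Optimal deterministic menus with hidden actions are APX-hard to compute [10]. For a constant number of outcomes, Castiglioni et al. [11] gave an additive approximation scheme and ruled out a fully polynomial one. Their model has neither data sizes nor an externality. Multiplicative relaxations of incentive compatibility appear in [12].

Several of our tools are classical. Appendix C uses Bronshtein's covering bound for convex functions [13], which we prove constructively by the regularization of Lasry and Lions [14]. The trimming of tables goes back to knapsack algorithms [15]. Our hardness proof adapts Karp's reduction from vertex cover to feedback arc set [16] and, like [11], places the vertices of a graph along a convex curve.

Sections 2 and 3 set up the model. Section 4 constructs the mechanism, Section 5 gives the lower bounds and the comparison, and Section 6 concludes. All proofs are in the appendices.

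## 2 Federated Learning and Unlearning Models

We take three modeling ingredients from [1].

- *Accuracy.* Learning lasts $T>0$ rounds. A user who finally stays with data size $d$ adds $\varrho/(Td)$ to the accuracy loss, where $\varrho>0$.
- *Unlearning time.* A user who finally leaves with training loss $\ell$ adds $\lambda\ell^2$ unlearning rounds, where $\lambda\ge0$.
- *Contribution.* A staying user has an expected contribution $v\in\mathbb R$ to the loss, which is negative for valuable data and positive for harmful data.

In [1], contributions are federated Shapley values and enter only the Stage IV objective. We use $v$ for the part of the contribution that does not depend on data size. With fixed rates it would add a constant to the Stage I objective, but with endogenous rates it matters. To keep costs nonnegative, we charge $v^+=\max\{v,0\}$ for a user who stays and $v^-=\max\{-v,0\}$ for one who leaves. Setting $v=0$ is allowed.

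## 3 System Model

### 3.1 User Type

There are $I$ users and $J$ types, with $I_j\ge1$ users of type $j$. Such a user has marginal training cost $\theta_j>0$, marginal privacy cost $\xi_j\ge0$, contribution $v_j$, and a random training loss $\ell_j\ge0$. His type is private, and he learns his loss only after training.

### 3.2 Games and Strategies

- Stage I: The server offers an item $(d_j,r_j)$ for each type, consisting of a data size $d_j>0$ and a reward. It also commits to a *retention policy* $y_j$ from a finite list $\mathcal Y_j$.
- Stage II: Users select items and train the model.
- Stage III: Each user applies a *revocation rule* $x$ from a finite list $\mathcal X_j$. With loss $\ell$, he revokes and returns his reward with probability $x(\ell)$.
- Stage IV: The server retains a revoking user with probability $y_j(\ell)$ by paying exactly his cost of staying. The remaining users perform unlearning.

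Two choices of lists are of particular interest. The *historical* lists are $\mathcal X_j=\{x\equiv p_j\}$ and $\mathcal Y_j=\{y\equiv q_j\}$, where $q_j$ is the retention rate. For a *strategic* type, $\ell_j$ has finite support and $\mathcal X_j$ contains all cutoff rules, which revoke when the loss exceeds a threshold. At every item, some cutoff rule is a best response among all possible rules. We assume that each $\mathcal X_j$ contains a rule that stays with positive probability.

Users take the expected number $\alpha$ of unlearning rounds as given. The model in [1] does this in Stage II. We do it in Stage III as well, which corresponds to a large population whose individual losses are not announced. As in the incentive constraints of [1], a revoking user gains no surplus from retention, whichever item he chose.

### 3.3 Payoffs

A type-$j$ user with item $(d,r)$ incurs the training cost $\theta_jTd$. He then receives $r-(\xi_j\ell+\theta_j\alpha)d$ if he does not revoke, and zero if he does. Define

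$$s_j(x)=\mathbb E[1-x(\ell_j)],\qquad \kappa_j(x;\alpha)=\theta_jT+\mathbb E\big[(1-x(\ell_j))(\xi_j\ell_j+\theta_j\alpha)\big].$$

His expected payoff is

$$U_j(d,r,x;\alpha)=s_j(x)\,r-\kappa_j(x;\alpha)\,d.$$

A *design* specifies $(d_j,r_j,x_j,y_j)$ for every type. A user finally leaves with probability $z_j(\ell)=x_j(\ell)(1-y_j(\ell))$, so the design determines

$$\alpha=\sum_j e_j(z_j),\qquad e_j(z)=\lambda I_j\,\mathbb E[z(\ell_j)\ell_j^2]. \tag{1}$$

Let $u_j=U_j(d_j,r_j,x_j;\alpha)$. The expected payment to a type-$j$ user, including retention, is $u_j+\kappa_j(z_j;\alpha)d_j$. With weight $\gamma>0$ on payments, the server's cost per user is

$$C_j(d,u,z;\alpha)=s_j(z)\Big(\frac{\varrho}{Td}+v_j^+\Big)+(1-s_j(z))\,v_j^-+\gamma\big(u+\kappa_j(z;\alpha)d\big).$$

Since $z_j\le x_j$, we have

$$C_j(d_j,u_j,z_j;\alpha)\ge s_j(x_j)\Big(\frac{\varrho}{Td_j}+\gamma r_j\Big). \tag{2}$$

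**Definition 1 (Individual Rationality).** A design is individually rational (IR) if $u_j\ge0$ for all $j$.

**Definition 2 (Incentive Compatibility).** A design is $\epsilon$-incentive compatible ($\epsilon$-IC) if

$$u_j\ge U_j\Big(d_m,\frac{r_m}{1+\epsilon},x;\alpha\Big)\qquad\text{for all } j,m \text{ and } x\in\mathcal X_j .$$

Thus no joint change of item and rule gains more than an $\epsilon$ fraction of the expected reward it collects. A design is *feasible* if it is IR and $0$-IC.

**Problem 1.** Minimize $W=\sum_jI_jC_j(d_j,u_j,z_j;\alpha)$ over feasible designs, with $\alpha$ given by (1).

We denote the optimal value by $W^*$. With historical lists and $v_j=0$, Problem 1 is exactly Problem 2 of [1], the subject of their Theorem 1.

Let $N=\sum_j|\mathcal X_j||\mathcal Y_j|$. The input consists of the parameters above, including $I$, and the numbers $\mathbb E[1-x]$, $\mathbb E[(1-x)\ell_j]$, $\mathbb E[1-z]$, $\mathbb E[(1-z)\ell_j]$, and $\mathbb E[z\ell_j^2]$ for every rule and policy. Each input number is a ratio of integers of absolute value at most $2^\Lambda$, where $\Lambda\ge2$.

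## 4 Optimal Incentive Mechanism with Endogenous Revocation

Stage IV is already reflected in the payoffs, so we work backward from Stage III.

### 4.1 Users' Revocation Decisions in Stage III

Each rule with $s_j(x)>0$ has an *index*

$$\pi_j(x;\alpha)=\frac{\kappa_j(x;\alpha)}{s_j(x)}=\pi_j(x;0)+\theta_j\alpha ,$$

and $U_j=s_j(x)\,(r-\pi_j(x;\alpha)d)$. For a historical rule, this index is the aggregated marginal cost of [1].

A rule $x'$ *dominates* $x$ if it has a weakly larger staying probability $s_j$ and a strictly smaller index. This relation does not depend on $\alpha$. We call a rule *undominated* if it has $s_j>0$ and no rule dominates it.

Among undominated rules, the index is nondecreasing in the staying probability. Let $\underline x_j$ and $\bar x_j$ be undominated rules with the smallest and largest staying probabilities $\underline s_j$ and $\bar s_j$. Write $\underline\pi_j(\alpha)$ and $\bar\pi_j(\alpha)$ for their indices. The *revocation range* of the instance is

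$$\omega=\max_j\ \ln\frac{\kappa_j(\bar x_j;0)}{\kappa_j(\underline x_j;0)}\ \le\ \max_j\ \ln\Big(1+\frac{\xi_j\mathbb E[\ell_j]}{\theta_jT}\Big). \tag{3}$$

The inequality holds because $\theta_jT\le\kappa_j(x;0)\le\theta_jT+\xi_j\mathbb E[\ell_j]$. Historical lists have $\omega=0$.

The reward that gives type $j$ payoff $u$ with data size $d$ and rule $x$ is

$$R_j(d;u,x,\alpha)=\frac{u}{s_j(x)}+\pi_j(x;\alpha)\,d .$$

**Lemma 1.** *Let $\alpha,\alpha'\ge0$.*

*(a) For every $j$, $\ \bar s_j\bar\pi_j(\alpha)\le e^\omega\,\underline s_j\underline\pi_j(\alpha)$.*

*(b) A feasible design uses only undominated rules. An IR design is $\epsilon$-IC if and only if*

$$r_m\le(1+\epsilon)R_j(d_m;u_j,x,\alpha)\quad\text{for all } j,m \text{ and undominated } x\in\mathcal X_j. \tag{4}$$

*(c) If $T+\alpha\le t(T+\alpha')$ with $t\ge1$, and $u\ge0$, then each of $\pi_j$, $R_j$, and $C_j$ at $\alpha$ is at most $t$ times its value at $\alpha'$.*

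Let $\bar\alpha=\sum_j\max_z e_j(z)$, with the maximum taken over all rules and policies of type $j$.

**Lemma 2.** *Problem 1 has an optimal solution. There is an integer $M=2^{O(\Lambda)}$, depending only on $\Lambda$ and satisfying $M\ge\max\{J,2\}$, such that $[1/M,M]$ contains:*

- *the staying probability and index of every undominated rule, for every $\alpha\in[0,\bar\alpha]$;*
- *every data size and reward in an optimal design.*

Appendix A proves both lemmas. Together they allow us to work on geometric grids of polynomial size.

Fix $\epsilon\in(0,1]$, and set $\delta=\epsilon/26$, $\beta=1+\delta$, and $\nu=\delta/M^2$. We use three grids:

- The *index grid* $\mathcal B$ contains the powers of $\beta$, from the largest one below $1/M$ to the smallest one that is at least $M$.
- The *value grid* $\mathcal G$ contains the powers of $1+\eta$ in $[\nu/2,4M]$, where $\eta=\delta/(4|\mathcal B|)$.
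- The *guesses* for $\alpha$ are the numbers $\hat\alpha=T(\beta^i-1)\le\bar\alpha$ with integer $i\ge0$.

All three have size $(\Lambda/\epsilon)^{O(1)}$, and

$$(1+\eta)^{2|\mathcal B|}\le\beta,\qquad \beta^{13}\le1+\epsilon. \tag{5}$$

### 4.2 Users' Contract Item Choices in Stage II

For the analysis, fix an optimal design and mark its quantities with a star. Its *rent function*, shifted to be positive, is

$$V(\pi)=\nu+\max\Big\{0,\ \max_m\,(r_m^*-\pi d_m^*)\Big\},\qquad\pi\ge0. \tag{6}$$

It is convex, continuous, and nonincreasing, with values in $[\nu,2M]$. Define

$$H_\pi(d)=V(\pi)+\pi d,\qquad H_{[a,b]}(d)=\min_{a\le\pi\le b}H_\pi(d).$$

Every optimal item lies below every line $H_\pi$. The *span* of an interval $[a,b]$ with $a>0$ is $\ln\frac{bV(a)}{aV(b)}$. It can only grow when the interval is enlarged.

**Lemma 3.** *For each type $j$, there is $\pi_j^+\in[\pi_j(x_j^*;\alpha^*),\bar\pi_j(\alpha^*)]$ such that the interval $K_j=[\underline\pi_j(\alpha^*),\pi_j^+]$ has span at most $\omega$ and*

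$$H_{K_j}(d)\le R_j(d;u_j^*+\nu,x,\alpha^*)$$

*for all $d\ge0$ and all undominated $x\in\mathcal X_j$.*

Appendix B contains the proof. Lemma 3 says that one short arc of $V$ certifies all incentive constraints of a type, however many items the contract has. The next lemma shows that such arcs have few essentially different shapes.

Call $[a,b]\subseteq[\min\mathcal B,\max\mathcal B]$ *short* if its span is at most $\omega$ or if $b\le\beta a$.

**Lemma 4.** *From $\omega$, $\delta$, and $M$ alone, one can list a family $\mathcal F$ of*

$$(\Lambda/\epsilon)^{O(1)}\,2^{O(\sqrt{\omega(1+\omega)/\epsilon})}$$

*functions, each of which can be evaluated in $(\Lambda/\epsilon)^{O(1)}$ operations, with the following property. For every short interval $[a,b]$, some $f\in\mathcal F$ satisfies $H_{[a,b]}\le f\le\beta^2H_{[a,b]}$ on $(0,\infty)$.*

The construction is in Appendix C.

### 4.3 Server's Contract in Stage I

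The server does not know $V$. It assembles a reward schedule from members of $\mathcal F$, using only local tests.

#### 4.3.1 Rewards in the Contract

A *knot* is a triple $(b,w,D)\in\mathcal B\times\mathcal G\times(\mathcal G\cup\{0\})$, with the associated line $L(d)=w+bd$. It stands for an index, the rent at that index, and the data size chosen there.

A *block* consists of a left knot $(b,w,D)$, a right knot $(b',w',D')$, and a function $f\in\mathcal F$, with $b<b'$ and $D\ge D'$. Writing $L$ and $L'$ for the two lines, we require for all $d\in\mathcal G$:

- (B1) $f(d)\le\beta^2\min\{L(d),L'(d)\}$;
- (B2) $L'(d)\le(1+\eta)^2\min\{L(d),f(d)\}$ if $d\le D'$;
- (B3) $L(d)\le(1+\eta)^2\min\{L'(d),f(d)\}$ if $d\ge D$.

Two blocks are *consecutive* if the right knot of the first is the left knot of the second. A *skeleton* is a sequence of consecutive blocks whose indices run from $\min\mathcal B$ to $\max\mathcal B$. We number its knots $0,\dots,n$, so that block $k$ joins knots $k-1$ and $k$ and has function $f_k$. Note that $n<|\mathcal B|$.

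#### 4.3.2 Data Sizes and Revocation Rules in the Contract

Fix a guess $\hat\alpha$ and a skeleton. Type $j$ is *anchored* at the unique block $k$ with $b_{k-1}<\underline\pi_j(\hat\alpha)\le b_k$. Its *window* consists of blocks $k,\dots,\min\{k+3,n\}$.

An *option* for type $j$ is a tuple $(d,u,x,y)$ with $d,u\in\mathcal G$, an undominated $x\in\mathcal X_j$, and $y\in\mathcal Y_j$. It is *admissible* if:

- (A1) some block $i$ in the window has $D_i\le d\le D_{i-1}$ and $R_j(d;u,x,\hat\alpha)\le\beta^3f_i(d)$;
- (A2) for every $d'\in\mathcal G$ and every undominated $x'\in\mathcal X_j$, some block $i$ in the window has $f_i(d')\le\beta^3R_j(d';u,x',\hat\alpha)$.

With $z=x(1-y)$, the option has *load* $T/J+e_j(z)$ and *cost* $I_jC_j(d,u,z;\hat\alpha)$.

A *plan* consists of a guess, a skeleton, and one admissible option for each type. Its load and cost are the sums over its options. The load therefore equals $T+\alpha$, where $\alpha$ is the true value in (1). A plan becomes a design by setting

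$$r_j=R_j(d_j;u_j,x_j,\alpha). \tag{7}$$

**Proposition 1.** *If the load of a plan is within a factor $\beta^2$ of $T+\hat\alpha$, then its design is IR and $\epsilon$-IC, and $W$ is at most $\beta^2$ times the cost of the plan.*

**Proposition 2.** *Some plan has cost at most $\beta^2W^*$ and load in $[T+\hat\alpha,\ \beta(T+\hat\alpha)]$.*

Appendices D and E give the proofs. The first proposition shows that the local tests enforce all global incentive constraints. The second shows that they lose almost nothing.

It remains to search over plans. A *table* is a list of (load, cost) pairs, each with a pointer to the choices that produce it. To *trim* a table, keep one cheapest entry in each load class $[(1+\eta)^i,(1+\eta)^{i+1})$, treating zero load as a separate class. The sum $P\oplus Q$ is the trimmed table of all pairwise sums of entries of $P$ and $Q$.

The possible windows are the runs of four consecutive blocks and the shorter runs ending at $\max\mathcal B$. If a window $\Omega$ has at least two blocks, its *successors* are the windows that begin with $\Omega$ minus its first block.

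**Algorithm 1: Contract with endogenous revocation**

1. For each guess $\hat\alpha$, process all windows $\Omega$ in decreasing order of their first index:
   - For each type anchored at the first block of $\Omega$, form the trimmed table of its admissible options.
   - Add these tables along a balanced binary tree to obtain $P$. If there are no such types, let $P=\{(0,0)\}$.
   - Let $Q$ be the union of the tables of the successors of $\Omega$. If $\Omega$ has one block, let $Q=\{(0,0)\}$.
   - Store $P\oplus Q$ as the table of $\Omega$.
2. For each guess, take the tables of the windows starting at $\min\mathcal B$. Keep their entries with load within a factor $\beta^2$ of $T+\hat\alpha$.
3. Select the cheapest entry kept, and output its design using (7).

**Theorem 1.** *For every instance of Problem 1 and every $\epsilon\in(0,1]$, Algorithm 1 returns a design that satisfies (1) and IR exactly, is $\epsilon$-IC, and has $W\le(1+\epsilon)W^*$. It uses*

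$$N\cdot(\Lambda/\epsilon)^{O(1)}\cdot2^{O\left(\sqrt{\omega(1+\omega)/\epsilon}\right)}$$

*arithmetic operations on rational numbers of polynomial length. All implied constants are absolute.*

Appendix F completes the proof. By (3), if expected privacy costs are at most a constant times training costs, the last factor is $2^{O(1/\sqrt\epsilon)}$. This factor depends neither on the number of types nor on the strength $\lambda$ of the externality. The running time is fully polynomial whenever $\omega(1+\omega)=O(\epsilon\log^2(N\Lambda))$, which includes the historical model.

## 5 Hardness and Comparison

### 5.1 Limits of Efficient Contract Design

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for every rational $\bar\omega>0$. Consider instances with $\omega\le\bar\omega$, strategic types, losses in $\{0,1\}$, no retention, and $\lambda=0$.*

*(a) It is NP-hard to find a feasible design with $W\le(1+c\min\{\bar\omega,1\})W^*$.*

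*(b) Unless ETH fails, no algorithm achieves the guarantee of Theorem 1 in time $2^{c\sqrt{\bar\omega(1+\bar\omega)/\epsilon}}$ times a polynomial in the input length and $1/\epsilon$.*

The reduction is in Appendix G. It uses type-dependent loss distributions and contributions $v_j$ of both signs.

Part (a) shows that the exact solution in [1] cannot be extended to any positive revocation range in polynomial time, unless P = NP. Part (b) matches the exponent of Theorem 1. Since $\lambda=0$ in these instances, the difficulty arises even without the unlearning externality.

### 5.2 Comparison with Fixed-Rate Contracts

With fixed rates, [1] reduces the design to minimizing $\sum_j(A_j/d_j+B_jd_j)$ over $d_1\ge\dots\ge d_J$, for explicit coefficients $A_j,B_j$. The merging procedure described there is the classical pooling of adjacent violators [17], and our comparison uses its exact solution. The printed Algorithm 2 of [1] differs from that procedure: for $A=(5,7,1,6)$ and $B=(1,1,1,1)$, it returns the infeasible values $d_1=\sqrt5<d_2=\sqrt7$.

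The experiments in [1] choose historical rates that agree with the realized ones. To capture this, call a feasible design *calibrated* if it is optimal when each type's lists are reduced to the rule and policy that it uses.

**Proposition 3.** *For every $I$ and $\lambda$, there is an instance with one strategic type and $v=0$ whose only calibrated design costs at least $\frac14\sqrt{2+\lambda I/2}\ W^*$.*

Appendix H gives the instance. A fixed-rate contract leaves no rent to the type with the highest index. With endogenous revocation, paying such a rent can prevent departures whose unlearning cost grows with the population.

## 6 Conclusion

We extended the optimal contract theorem of [1] from historical rates to revocation decisions that respond to the contract. The resulting approximation scheme is linear in the number of types, and its exponent is optimal under ETH. Some incentive slack is unavoidable unless P = NP. These are worst-case results: the polynomial factors are large, and we have not evaluated the algorithm numerically. Announced individual losses and a server that cannot commit to its retention policy remain to be studied.

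## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1(a).* Since $\bar\pi_j(0)\ge\underline\pi_j(0)$, we have $\bar s_j/\underline s_j\le\kappa_j(\bar x_j;0)/\kappa_j(\underline x_j;0)\le e^\omega$. The claim follows from

$$s_j(x)\pi_j(x;\alpha)=\kappa_j(x;0)+\theta_j\alpha s_j(x).$$

*Lemma 1(b).* A rule with $s_j=0$ has negative payoff. If a dominated rule has nonnegative payoff at an item, a rule dominating it has strictly larger payoff there. This proves the first claim.

Domination is a strict partial order on a finite set, so every dominated rule is dominated by an undominated one. Under IR, it therefore suffices to check deviations to undominated rules. Rearranging those constraints gives (4).

*Lemma 1(c).* Write

$$\kappa_j(x;\alpha)=\xi_j\mathbb E[(1-x(\ell_j))\ell_j]+\theta_jT(1-s_j(x))+\theta_js_j(x)(T+\alpha).$$

Thus $\pi_j$, $R_j$, and $C_j$ are affine in $T+\alpha$ with nonnegative coefficients. ∎

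*Lemma 2.* Positive inputs lie in $[2^{-\Lambda},2^\Lambda]$. Hence $\bar\alpha\le2^{O(\Lambda)}$, and the bounds on staying probabilities and indices follow.

Distinct staying probabilities differ by at least $2^{-2\Lambda}$. Give every type the rule $\bar x_j$, any retention policy, and the common item $(1,r)$ with $r=2^{2\Lambda}\max_j\kappa_j(\bar x_j;\bar\alpha)$. This design is IR, and no rule with a smaller staying probability does better. A rule with the same staying probability has no smaller index. So the design is feasible, and its cost $W_0$ is at most $2^{O(\Lambda)}$.

In any feasible design of cost at most $W_0$, (2) gives $d_j\ge2^{-O(\Lambda)}$ and $r_j\le2^{O(\Lambda)}$. The IR constraint $r_j\ge\pi_j(x_j;\alpha)d_j$ gives the other two bounds. For each of the finitely many choices of rules and policies, these designs form a compact set on which $W$ is continuous. An optimum therefore exists. ∎

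## Appendix B: Proof of Lemma 3

Evaluate all indices at $\alpha^*$. By (4) with $\epsilon=0$ and by IR,

$$V(\pi_j(x))\le\nu+u_j^*/s_j(x) \tag{8}$$

for every undominated $x$, with equality at $x_j^*$. Hence

$$V(\pi_j(x_j^*))\ge\nu+u_j^*/\bar s_j\ge V(\bar\pi_j).$$

By continuity, some $\pi_j^+\in[\pi_j(x_j^*),\bar\pi_j]$ has $V(\pi_j^+)=\nu+u_j^*/\bar s_j$.

Applying (8) to $\underline x_j$ gives $V(\underline\pi_j)\le(\bar s_j/\underline s_j)V(\pi_j^+)$. The span of $K_j$ is thus at most $\ln\frac{\bar s_j\bar\pi_j}{\underline s_j\underline\pi_j}$, which is at most $\omega$ by Lemma 1(a).

Given an undominated $x$, let $\pi=\min\{\pi_j(x),\pi_j^+\}\in K_j$. In either case,

$$V(\pi)\le\nu+u_j^*/s_j(x)\le(u_j^*+\nu)/s_j(x).$$

Since $\pi\le\pi_j(x)$, we obtain $H_\pi(d)\le R_j(d;u_j^*+\nu,x,\alpha^*)$ for all $d\ge0$. ∎

## Appendix C: Proof of Lemma 4

*Step 1: Concave functions.* Fix an integer $n\ge1$, and let $h=1/n$. We list $2^{O(n)}$ functions such that every concave $1$-Lipschitz $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)\in[0,1]$ satisfies

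$$\varphi\le\hat\varphi\le\varphi+2h^2\quad\text{on }[0,1] \tag{9}$$

for some listed $\hat\varphi$.

Let $P(\tau)=\max_t[\varphi(t)-(t-\tau)^2/2]$. Then $\varphi\le P\le\varphi+1/2$. The function $P$ is concave, as a partial maximum of a jointly concave function. The function $P(\tau)+\tau^2/2$ is convex, as a maximum of affine functions. So the second differences of $P$ with step $h$ lie in $[-h^2,0]$.

Put $P_i=\lceil P(ih)/h^2\rceil$ for $-n\le i\le2n$. The second differences of this integer sequence lie in $\{-2,-1,0,1\}$, and each of its first two terms has $O(n^2)$ possible values. There are $2^{O(n)}$ such sequences. For each one, list

$$\hat\varphi(t)=\min_i\big[h^2P_i+(t-ih)^2/2\big].$$

Let $g\in[-1,1]$ be a supergradient of $\varphi$ at $t\in[0,1]$. The definition of $P$ and the bound $\varphi(t')\le\varphi(t)+g(t'-t)$ give

$$\varphi(t)\le P(\tau)+(t-\tau)^2/2\le\varphi(t)+(\tau-t+g)^2/2$$

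for all $\tau$. Some grid point $ih$ is within $h/2$ of $t-g$, and rounding adds at most $h^2$. This proves (9).

*Step 2: Intervals of span at most $\omega$.* Let $\sigma=\min\{1,\delta+e^\omega-1\}$. Partition the positive quadrant into cells $[p,(1+\sigma)p)\times[w,(1+\sigma)w)$, where $p$ and $w$ are powers of $1+\sigma$.

As $\pi$ runs through $[a,b]$, the point $(\pi,V(\pi))$ moves continuously and monotonically in each coordinate. It visits at most

$$3+\omega/\ln(1+\sigma)\le4+2\omega$$

cells. The first cell has $(\Lambda/\epsilon)^{O(1)}$ possibilities, and each later cell has three possibilities given its predecessor.

Within one cell, write $V(\pi)=w(1+\sigma a_0)$ and $\pi=p(1+\sigma a_1)$ with $a_0,a_1\in[0,1]$. For $t=pd/(w+pd)$,

$$H_\pi(d)=(w+pd)\big(1+\sigma[(1-t)a_0+ta_1]\big).$$

The infimum over the part of the arc in this cell is therefore $(w+pd)(1+\sigma\varphi(t))$. Here $\varphi$ is as in Step 1 and is nonnegative on $[0,1]$.

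Take $n=\lceil\sqrt{2\sigma/\delta}\rceil$. By (9), replacing $\varphi$ with $\hat\varphi$ multiplies this expression by a factor in $[1,\beta]$. Taking the minimum over the visited cells gives a function $f$ with $H_{[a,b]}\le f\le\beta H_{[a,b]}$.

Let $\mathcal F$ contain the functions obtained from all such cell sequences and all choices of $\hat\varphi$ in each cell. Its size is $(\Lambda/\epsilon)^{O(1)}2^{O((1+\omega)n)}$. Since $\sigma\le\delta+2\min\{\omega,1\}$, considering $\omega\le1$ and $\omega>1$ separately gives

$$(1+\omega)n=O\big(1+\sqrt{\omega(1+\omega)/\epsilon}\big).$$

Evaluating a member takes $O((1+\omega)n)$ operations, and $\omega=O(\Lambda)$.

*Step 3: Intervals with $b\le\beta a$.* For $\pi\in[a,b]$, we have $V(b)\le V(\pi)$ and $b\le\beta\pi$. Hence $H_{[a,b]}\le H_b\le\beta H_{[a,b]}$. Apply Step 2 to the interval $[b,b]$. ∎

## Appendix D: Proof of Proposition 1

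We first show that, for $d\in\mathcal G\cap[D_k,D_{k-1}]$,

$$f_k(d)\le\beta^3f_i(d)\qquad\text{for all } i\ne k. \tag{10}$$

If $i<k$, then $d\le D_l$ for every $l\le k-1$. Use (B1) in block $k$, and then (B2) in blocks $k-1,\dots,i$:

$$f_k(d)\le\beta^2L_{k-1}(d)\le\beta^2(1+\eta)^{2(k-i)}f_i(d).$$

If $i>k$, then $d\ge D_l$ for every $l\ge k$. Use (B1) in block $k$, and then (B3) in blocks $k+1,\dots,i$:

$$f_k(d)\le\beta^2L_k(d)\le\beta^2(1+\eta)^{2(i-k)}f_i(d).$$

In both cases, (5) gives (10).

By (7), type $j$ has payoff exactly $u_j>0$, so IR holds. Fix types $j,m$ and an undominated $x\in\mathcal X_j$. Let $k$ be the block supplied by (A1) for type $m$, so that $f_k(d_m)>0$. Applying Lemma 1(c), (A1), (10), (A2), and Lemma 1(c) in turn,

$$\begin{aligned}r_m&\le\beta^2R_m(d_m;u_m,x_m,\hat\alpha)\le\beta^5f_k(d_m)\le\beta^8\min_if_i(d_m)\\&\le\beta^{11}R_j(d_m;u_j,x,\hat\alpha)\le\beta^{13}R_j(d_m;u_j,x,\alpha).\end{aligned}$$

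By (4) and (5), the design is $\epsilon$-IC. The cost bound follows from Lemma 1(c). ∎

## Appendix E: Proof of Proposition 2

Let $\hat\alpha$ be the largest guess not exceeding $\alpha^*$. Then $T+\hat\alpha\le T+\alpha^*\le\beta(T+\hat\alpha)$. All rounding below is to $\mathcal G$, with zero left unchanged.

*The skeleton.* Set $b_0=\min\mathcal B$. Let $b_k$ be the largest point of $\mathcal B$ for which $[b_{k-1},b_k]$ is short. Adjacent grid points form a short interval, so the sequence increases until $b_n=\max\mathcal B$.

Let $D(b)$ be the smallest data size among the maximizers in (6) at index $b$, counting $(0,0)$ as an item. Comparing the two optimality inequalities shows that a maximizer at a strictly smaller index has a weakly larger data size. Let $w_k$ be $V(b_k)$ rounded up, and let $D_k$ be $D(b_k)$ rounded down. Choose $f_k$ for $[b_{k-1},b_k]$ by Lemma 4.

Each of $L_{k-1}$, $L_k$, and $f_k$ is at least $H_{[b_{k-1},b_k]}$. Together with Lemma 4, this gives (B1). From (6), we have $V(\pi)\ge V(b)+(b-\pi)D(b)$, so

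$$H_\pi(d)-H_b(d)\ge(b-\pi)(D(b)-d). \tag{11}$$

If $d\le D_k$, then (11) gives $H_{b_k}(d)=H_{[b_{k-1},b_k]}(d)$. Since $L_k\le(1+\eta)H_{b_k}$, (B2) follows.

If $d\ge D_{k-1}$, then $(1+\eta)d\ge D(b_{k-1})$. For every $\pi\ge b_{k-1}$, (11) gives

$$H_{b_{k-1}}(d)\le H_{b_{k-1}}((1+\eta)d)\le H_\pi((1+\eta)d)\le(1+\eta)H_\pi(d).$$

Since $L_{k-1}\le(1+\eta)H_{b_{k-1}}$, (B3) follows.

*The windows.* Suppose type $j$ is anchored at block $k$. We claim that

$$K_j\subseteq(b_{k-1},\,b_{\min\{k+3,n\}}]. \tag{12}$$

The lower bound holds because $\underline\pi_j(\alpha^*)\ge\underline\pi_j(\hat\alpha)>b_{k-1}$. If $k+3>n$, the upper bound holds because $b_n\ge M$.

Otherwise, Lemma 1(c) gives $\underline\pi_j(\alpha^*)\le\beta b_k\le b_{k+1}$. By the maximality of $b_{k+2}$, the interval $[b_{k+1},b_{k+3}]$ is not short, so its span exceeds $\omega$. By Lemma 3 it cannot lie inside $K_j$. Hence $\pi_j^+<b_{k+3}$, proving (12).

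*The options.* Give type $j$ the option $(d,u,x_j^*,y_j^*)$, where $d$ is $d_j^*$ rounded down and $u$ is $u_j^*+\nu$ rounded up. Lemma 2 gives $\nu\le\delta s_j(x_j^*)r_j^*$.

By (12), the window contains a block $i$ with $b_{i-1}<\pi_j(x_j^*;\alpha^*)\le b_i$. Item $j$ is a maximizer in (6) at this index, so $D(b_i)\le d_j^*\le D(b_{i-1})$. Rounding down gives $D_i\le d\le D_{i-1}$. Moreover,

$$R_j(d;u,x_j^*,\hat\alpha)\le\beta\Big(r_j^*+\frac{\nu}{s_j(x_j^*)}\Big)\le\beta^2r_j^*.$$

For every $\pi\ge0$, we have $r_j^*\le H_\pi(d_j^*)\le\beta H_\pi(d)$. Thus $r_j^*\le\beta f_i(d)$, and (A1) holds.

For any $d'\in\mathcal G$ and undominated $x'$, we use (12) and Lemma 4, then Lemma 3, and then Lemma 1(c):

$$\min_{i\text{ in the window}}f_i(d')\le\beta^2H_{K_j}(d')\le\beta^2R_j(d';u,x',\alpha^*)\le\beta^3R_j(d';u,x',\hat\alpha).$$

This is (A2).

Finally, let $C_j^*$ be the per-user cost in the optimal design. By (2), $\gamma\nu\le\delta C_j^*$. Therefore

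$$C_j(d,u,z_j^*;\hat\alpha)\le\beta(C_j^*+\gamma\nu)\le\beta^2C_j^*.$$

The plan has cost at most $\beta^2W^*$ and load $T+\alpha^*$. ∎

## Appendix F: Proof of Theorem 1

Chains of successors that start at $\min\mathcal B$ and end in a one-block window correspond exactly to skeletons. Along such a chain, each type is processed once, with its own window. Trimming only discards entries. Hence each entry considered in Step 2 is the exact load and cost of a plan.

Consider the plan from Proposition 2. Each of its options passes through at most $1+\lceil\log_2J\rceil+n\le2|\mathcal B|$ levels of trimming. Here we use $M\ge\max\{J,2\}$.

Trimming replaces an entry by one that has no greater cost and whose load is within a factor $1+\eta$. Adding nonnegative loads preserves the larger of their two multiplicative error bounds. By induction and (5), a final entry has cost at most $\beta^2W^*$ and load within a factor $\beta$ of the load of that plan. Step 2 keeps this entry. Proposition 1 now shows that the output is IR and $\epsilon$-IC, with

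$$W\le\beta^4W^*\le(1+\epsilon)W^*.$$

For the running time, undominated rules are found by sorting the at most $2^{O(\Lambda)}$ distinct staying probabilities. There are $(\Lambda/\epsilon)^{O(1)}|\mathcal F|$ blocks. The numbers of windows and successor pairs are bounded by fixed powers of this quantity.

Nonzero loads lie in $[T/J,\,T+\bar\alpha]$, so trimmed tables have size $(\Lambda/\epsilon)^{O(1)}$. Condition (A2) depends on an option only through $u$. Thus type $j$ requires $|\mathcal X_j||\mathcal Y_j|(\Lambda/\epsilon)^{O(1)}$ operations per guess and window. Summing over types and applying Lemma 4 gives the stated bound.

We may take $\epsilon$ to be a power of $1/2$, and $e^\omega$ is rational. All grid points, loads, and costs are then rational numbers of polynomial length. ∎

## Appendix G: Proof of Theorem 2

We use two published results on minimum vertex cover.

- There is $c_0>0$ such that approximating it within $1+c_0$ is NP-hard on graphs of maximum degree three [18].
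- Under ETH, there is $c_1>0$ such that it cannot be solved in time $O(2^{c_1n})$ on $n$-vertex graphs [19].

Fix $\bar\omega$. Take a graph on $\{1,\dots,n\}$ with minimum vertex cover size $\tau$, where $n$ is sufficiently large. Set

$$h=\frac{\bar\omega}{7n}\le\frac12,\qquad g=h+\frac1{4n},\qquad\zeta=\frac{hg}{32},\qquad\epsilon=\frac{\zeta}{24}.$$

For $0\le i\le2n$, let $b_i=(1+h)^i$ and $a_i=2-i/(2n)$. Let $w_0=1$ and $w_i=w_{i-1}/(1+ha_i)$ for $i\ge1$.

*Construction.* Set $T=1$, $\lambda=0$, $I_j=1$, and $y_j\equiv0$. For $i<k$ and $0<s<1$, a *gadget* $(i,k,s)$ is a strategic type whose loss is $0$ with probability $s$ and $1$ otherwise, with

$$\theta=sb_i,\qquad \xi=\frac{b_k-sb_i}{1-s}.$$

Always revoking violates IR, so the type has two usable rules. The *partial* rule revokes at loss $1$ and has payoff $s(r-b_id)$. The *full* rule never revokes and has payoff $r-b_kd$. The instance contains the following types.

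| Types | Gadget | Contribution $v$ |
|---|---|---|
| Guard $i$, for $1\le i\le2n$ | $\big(i-1,\ i,\ \frac1{1+3h}\big)$ | $-\frac n{1-s}$ |
| Vertex $i$, for $1\le i\le n$ | $\big(i,\ n+i,\ \frac{w_{n+i}}{(1+\zeta)w_i}\big)$ | $\frac1{1-s}$ |
| Edge $(i,k)$, for both orientations of each edge | $\big(i,\ n+k,\ \frac{(1+\zeta)w_{n+k}}{w_i}\big)$ | $-\frac n{1-s}$ |

All staying probabilities $s$ lie in $(0,1)$ because $\zeta<h$. Set $\varrho=\gamma=1/(32J\,9^n)$. The input has length polynomial in $n$. Every gadget has $b_k/(sb_i)\le e^{7nh}$, so $\omega\le\bar\omega$.

The contribution terms charge a guard or edge type $0$ under the full rule and $n$ under the partial rule. They charge a vertex type $s/(1-s)$ under the partial rule and one more under the full rule. Let $S$ be the sum of $s/(1-s)$ over vertex types. These types have $1/s\ge(1+h)^n\ge1+nh$, so $S\le1/h$.

**Claim 1.** $W^*\le S+\tau+1/4$.

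Take a minimum cover. Set $(t_i,t_{n+i})=(0,3)$ if vertex $i$ is in the cover, and $(2,1)$ otherwise. Set $t_0=0$ and $w_i'=(1+\zeta)^{t_i}w_i$, so that $w_i\le w_i'\le(1+4\zeta)w_i$. For $1\le i\le 2n$, define

$$D_i=\frac{w_{i-1}-w_i}{b_i-b_{i-1}}=\frac{a_iw_i}{b_{i-1}},\qquad D_i'=\frac{w_{i-1}'-w_i'}{b_i-b_{i-1}}.$$

Then $D_i/D_{i+1}\ge(1+\frac1{4n})(1+h)\ge1+g$. The perturbation changes the numerator of $D_i$ by at most $4\zeta w_{i-1}\le8\zeta w_i$, and that numerator is at least $hw_i$. Hence $|D_i'/D_i-1|\le g/4$. Since $(1+g)(1-g/4)\ge1+g/4$, we obtain $D_1'\ge\dots\ge D_{2n}'>0$.

The points $(b_i,w_i')$ thus lie on a convex decreasing polygon. Let item $i$ be $(D_i',\,w_i'+b_iD_i')$. By convexity, the maximum of $r-b_id$ over these items equals $w_i'$ for every $0\le i\le2n$. For $i\ge1$, item $i$ attains it. So a gadget $(i,k,s)$ optimally takes item $i$ with the partial rule if $sw_i'\ge w_k'$, and item $k$ with the full rule if $sw_i'\le w_k'$.

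- The full rule is optimal for guards, since $w_{i-1}'/w_i'\le(1+2h)(1+4\zeta)\le1+3h$.
- The full rule is optimal for edge $(i,k)$, since $t_{n+k}\ge t_i+1$ whenever $i$ or $k$ is in the cover.
- The partial rule is optimal for vertex $i$ exactly when $t_i\ge t_{n+i}+1$, that is, when $i$ is outside the cover.

This feasible design has contribution cost $S+\tau$. Its data sizes are at least $9^{-n}/2$, and its rewards are at most $6$. The remaining cost is therefore at most $J(2\cdot9^n\varrho+6\gamma)\le1/4$. This proves Claim 1.

**Claim 2.** *From any IR and $\epsilon$-IC design of cost $W$, one can read off a vertex cover of size at most $W-S$.*

If a guard or edge type uses the partial rule, then $W\ge S+n$, and we take all vertices. Suppose instead that all these types use the full rule.

For $1\le i\le2n$, let $\Phi_i=\max_m(r_m-b_id_m)$, and let $(d,r)$ attain this maximum. Guard $i$ has payoff between $0$ and $\Phi_i$. His deviation to $(d,r)$ with the partial rule gives

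$$(1+3h)\Phi_i\ge(1-\epsilon)r-b_{i-1}d=(1-\epsilon)r-\frac{r-\Phi_i}{1+h}.$$

Equivalently, $(4h+3h^2)\Phi_i\ge(h-\epsilon(1+h))r$. Since $h\le1/2$ and $\epsilon\le h/3$, we get $r\le12\Phi_i$. IR gives $r>0$, so $\Phi_i>0$, and

$$\frac{r}{1+\epsilon}-b_id\ge\Phi_i-\epsilon r\ge\Big(1-\frac\zeta2\Big)\Phi_i>\frac{\Phi_i}{1+\zeta}. \tag{13}$$

Put $\psi_i=\Phi_i/w_i$. Edge type $(i,k)$ has payoff at most $\Phi_{n+k}$. By $\epsilon$-IC and (13), $\Phi_{n+k}>s\Phi_i/(1+\zeta)$, which means $\psi_{n+k}>\psi_i$. Similarly, if vertex type $i$ uses the partial rule, then $s\Phi_i>\Phi_{n+i}/(1+\zeta)$, which means $\psi_i>\psi_{n+i}$.

If both endpoints of an edge $\{i,k\}$ used the partial rule, we would have

$$\psi_i>\psi_{n+i}>\psi_k>\psi_{n+k}>\psi_i ,$$

a contradiction. So the vertex types using the full rule form a cover, and their number is at most $W-S$. This proves Claim 2.

*Part (a).* Take a graph of maximum degree three without isolated vertices. Then $\tau\ge n/4$, so $S\le28\tau/\bar\omega$. A feasible design is also $\epsilon$-IC. By the two claims, a feasible design of cost at most $(1+c\min\{\bar\omega,1\})W^*$ yields a cover of size at most $\tau+1/4+30c\tau$. For $c\le c_0/60$ and large $n$, this is at most $(1+c_0)\tau$.

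*Part (b).* For fixed $\bar\omega$,

$$\epsilon(S+n+1)\le\frac{g\,(1+(n+1)h)}{768}\longrightarrow0\quad\text{as }n\to\infty .$$

For large $n$, a design with the guarantee of Theorem 1 therefore has $W<S+\tau+1$. By Claim 2, it yields a minimum cover. Also, since $1+7nh\le7ng$,

$$\frac{\bar\omega(1+\bar\omega)}{\epsilon}=\frac{768\cdot7n\,(1+7nh)}{g}\le768\cdot49\,n^2<(200n)^2 .$$

With $c\le c_1/400$, the supposed algorithm would solve minimum vertex cover in time $2^{c_1n/2}n^{O(1)}$, contradicting ETH. ∎

## Appendix H: Proof of Proposition 3

Let the loss be $0$ or $1$ with equal probability. Set $\theta=T=\varrho=\gamma=1$, $\xi=4$, $v=0$, and $y\equiv0$. The full rule has payoff $r-(3+\alpha)d$, and the partial rule has payoff $\frac12(r-(2+\alpha)d)$. When the rule is fixed, the optimal reward makes IR bind.

With the full rule, this means $\alpha=0$ and $r=3d$. Switching to the partial rule then earns $d/2>0$, so the design is not feasible.

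With the partial rule, we have $\alpha=\lambda I/2$ and $r=(2+\alpha)d$. Switching to the full rule earns $-d$, so the design is feasible. Its cost is

$$\min_{d>0}\ \frac I2\Big(\frac1d+(2+\alpha)d\Big)=I\sqrt{2+\lambda I/2},$$

and the minimizer is unique. This is the only calibrated design.

Now offer $(d,r)=(1/2,2)$ with the full rule. Then $\alpha=0$, and both rules have payoff $1/2$. This design is feasible and costs $4I$, so $W^*\le4I$. ∎
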